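# The necessity of conditioned reinforcement for the gradual learning of optimal behaviour with limited memory

Claude

*Autonomous unpublished manuscript*

**Keywords:** animal learning, optimal behaviour, conditioned reinforcement, prediction error, memory

## Abstract

Associative learning with conditioned reinforcement ('chaining') has been proposed as a sufficient explanation of how animals come to behave optimally. Here we ask whether another mechanism could do the same job as cheaply. We consider every mechanism that changes $d$ memory variables gradually, one transition at a time, whatever the variables mean and however decisions are made. We study the memories at which expected learning comes to rest, in tasks with $n$ states, $N$ state–behaviour pairs, and positive transition and entry probabilities.

If behaviour at rest always follows the softmax rule for the true values, a memory that leaves $j$ dimensions of the conditioned values undetermined requires $d\ge (j+1)(N-j)$. This bound is attained for every $j$. With fewer than $2N-2$ variables, a mechanism must therefore hold all conditioned values, and we show that it must compute all the corresponding prediction errors. With the minimum of $N$ variables, these errors alone drive expected learning. Doing without conditioned values takes on the order of $nN$ variables, as does a complete model of the environment.

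A further theorem assumes only that the favourite behaviour is nearly optimal. In success-or-failure tasks with roughly even probabilities and a fixed proportion of close decisions, a memory of $O(n)$ variables then determines the conditioned values approximately, up to a number of bits independent of $n$.

## 1. Introduction

Many animals learn long sequences of behaviour in which only the last step is rewarded. Enquist, Lind & Ghirlanda [1] argued that associative learning can account for this ability, provided that stimuli which predict reinforcement become reinforcing themselves. Their chaining model joins the Rescorla–Wagner rule [2] to temporal-difference learning [3], and coincides with the QV-learning algorithm [4,5]. They suggested that it may suffice to explain optimal behaviour in most animals, and counted its simplicity as a reason why it could have evolved.

Sufficiency, however, does not explain why evolution should arrive at this particular mechanism. Chaining is usually compared with one rival, which learns a model of the environment and plans with it [6]. These are two of infinitely many conceivable mechanisms. Some other one might be just as successful, no more costly, and free of anything resembling conditioned reinforcement.

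In this paper, we exclude this possibility for gradual learners whose updates depend only on the current memory and the latest transition. We do not assume that memory is divided among stimuli, that it represents values, or that learning corrects errors. We assume only that the behaviour at which learning comes to rest is appropriate to the task. Conditioned values and prediction errors then follow from limits on the number of memory variables.

Earlier work addresses neighbouring questions. The evolution of the Rescorla–Wagner rule [7] and the characterization of improving learning rules [8] have been studied for single decisions. The statistics that dynamic programming can compute have been classified, taking the backward recursion as given [9,10]. Agents that can pursue a wide range of goals have been shown to contain a model of their environment [11]. We know of no result that derives conditioned reinforcement for a learner of unspecified architecture.

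Our methods have three sources. That an equation which identifies a mean must contain the corresponding error goes back to Osband [12], and the number of such equations has been studied as a measure of complexity [13]. Jordan's theorem that competitive prices are the uniquely most economical allocation mechanism [14] is an antecedent in spirit. Lastly, we translate learning into a problem about linear spaces of singular matrices. After this translation, the thresholds $N$ and $2N-2$ correspond to classical results [15–17], and our direct proof uses a version of Flanders's argument [16].

## 2. A general model of gradual learning

We first describe the tasks, then the mechanisms, and then two familiar examples. Proofs are in appendix A.

### 2.1. Tasks

There are $n\ge2$ non-terminal states, each offering $m\ge2$ behaviours. We call the $N=nm$ pairs $(S,B)$ *associations*. Every state has a fixed primary reinforcement value $u_S$, and at least two terminal states have different primary values.

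A *task* consists of transition probabilities $P(S'|S,B)$ and an entry pattern $\mu$, which gives the probability that an attempt begins in each non-terminal state. An attempt ends at a terminal state. Throughout, all these probabilities are positive, although they may be arbitrarily small. A mechanism that succeeds in all tasks must in particular succeed in these.

If the animal chooses with probabilities $\pi(B|S)$, the true values are defined by

$$v^*_{S\to B}=\sum_{S'}P(S'|S,B)\,(u_{S'}+w^*_{S'}),\qquad w^*_S=\sum_B\pi(B|S)\,v^*_{S\to B},\tag{2.1}$$

with $w^*=0$ at terminal states. We call the $w^*_S$ *conditioned values*. At this stage they describe the task and the animal's behaviour, and nothing in the animal need correspond to them.

### 2.2. Learning mechanisms

A *mechanism* has a memory $x$, which ranges over a subset of $\mathbb R^d$, and chooses behaviour with probabilities $\pi_x(B|S)>0$. After the experience $S\to B\to S'$, the memory changes by

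$$\Delta x=\alpha\,F(x;S,B,S'),\tag{2.2}$$

where $\alpha$ is a small learning rate. The functions $F$ and $\pi$ are arbitrary, and need not even be continuous. An experience may change every variable, and a decision may involve any amount of planning. What equation (2.2) excludes is a separate working memory for earlier transitions.

Let $q(S,B,S')$ be the expected number of times an experience occurs in one attempt, with the memory held at $x$. Gradual learning is described by the expected change of memory [18]. We call $x$ a *rest point* of the task if this change vanishes:

$$\sum_{S,B,S'}q(S,B,S')\,F(x;S,B,S')=0.\tag{2.3}$$

If expected learning leads to appropriate behaviour from every initial memory, then behaviour must be appropriate at every rest point, because a memory that starts there stays there. We therefore place our assumptions on rest points.

A mechanism is *exact* if, for some fixed $\beta>0$, at every rest point of every task

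$$\pi_x(B|S)=\frac{e^{\beta v^*_{S\to B}}}{\sum_Ce^{\beta v^*_{S\to C}}}.\tag{2.4}$$

This is the sense in which behaviour is called optimal, up to exploration, in [1]. We replace it by a much weaker requirement in §4.

### 2.3. Two examples: chaining and planning

The chaining model has $N+n$ variables $v_{S\to B}$ and $w_S$, with

$$\Delta v_{S\to B}=\alpha_v(u_{S'}+w_{S'}-v_{S\to B}),\qquad \Delta w_S=\alpha_w(u_{S'}+w_{S'}-w_S),\tag{2.5}$$

and it applies the softmax rule to $v$. At a rest point these variables satisfy equation (2.1), so chaining is exact.

A planner instead estimates every transition probability by a running average, and computes from the estimates a solution of equations (2.1) and (2.4). It too is exact. With two terminal states it uses $N(n+1)$ variables.

## 3. Necessity of conditioned reinforcement

### 3.1. The basic bound

Equation (2.4) involves only the $N-n$ differences in value between behaviours available in the same state. One might therefore expect that an economical learner could store these differences and save the $n$ conditioned values. In fact, omitting conditioned values makes learning more expensive.

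Write $e_{S,B}$ for the unit vector of $\mathbb R^N$ that belongs to association $(S,B)$. We call a vector-valued term $\zeta(S,B)$ *choice noise* if it does not depend on the outcome $S'$ and $\sum_B\pi_x(B|S)\zeta(S,B)=0$ for every $S$. Choice noise contributes nothing to expected learning in any task.

**Theorem 1.** *Let $x$ be a rest point of some task. Suppose that the differences $v^*_{S\to B}-v^*_{S\to C}$ are the same in all tasks that have $x$ as a rest point, as they are for an exact mechanism. Let $j$ be the dimension of the affine hull of the vectors $w^*$ of these tasks.*

*(a) The number of variables satisfies*

$$d\ \ge\ (j+1)(N-j)\ \ge\ N.\tag{3.1}$$

*(b) For each of these tasks there are a matrix $\Lambda$, an $(N-j)\times N$ matrix $R$ of full rank, and choice noise $\zeta$ such that, for every experience,*

$$\Lambda F(x;S,B,S')=(u_{S'}+w^*_{S'}-v^*_{S\to B})\,R\,e_{S,B}+\zeta(S,B).\tag{3.2}$$

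*(c) If $d<2N-2$, then $j=0$. The true values are then functions $w_S(x)$ and $v_{S\to B}(x)$ of the memory alone, and equation (3.2) holds with $R$ the identity.*

Part (c) says that the error term of equation (2.5) can be read off linearly from the change in memory, separately for each association. It applies to every mechanism no larger than chaining, provided $N-n>2$.

A planner's changes of memory also contain these errors, but only because they contain every function of the outcome. With fewer than $2N$ variables there is room to track only one such function, up to origin and scale, across all associations. The theorem shows that this function must be $u_{S'}+w_{S'}(x)$. Because $w$ varies from task to task, what reinforces the animal must itself be learned.

Two variations are immediate.

- Unstable rest points can be disregarded. If $F$ and $\pi$ are continuously differentiable, theorem 1 holds with 'linearly stable rest point' in place of 'rest point' throughout (appendix A.2).
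- The bound $d\ge N$ does not need the softmax rule. Suppose that every task has a rest point, and that at rest one behaviour is more probable than another exactly when its true value is higher. In a task whose transitions do not depend on behaviour, the animal is indifferent at rest. All value differences then vanish in every task that shares this rest point, so theorem 1 applies.

### 3.2. The most economical mechanisms

At the minimum number of variables, the learning rule is determined.

**Corollary 2.** *For an exact mechanism with $d=N$, at every memory $x$ that is a rest point of some task,*

$$F(x;S,B,S')=M(x)\Big[\big(u_{S'}+w_{S'}(x)-v_{S\to B}(x)\big)e_{S,B}+\zeta(S,B)\Big],\tag{3.3}$$

*where $M(x)$ is an invertible matrix, $\zeta$ is choice noise, and $w_S(x)=\sum_B\pi_x(B|S)v_{S\to B}(x)$.*

*Suppose also that $F$ and $\pi$ are continuously differentiable on a neighbourhood of $x$, and that the expected change of memory in that task has a non-singular Jacobian at $x$. Then the numbers $v_{S\to B}$ are local coordinates for the memory.*

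Thus, after a local change of variables and to first order in $\alpha$, the mechanism follows the first rule in equation (2.5), with conditioned values kept at their equilibrium. This form of the rule is known as Expected Sarsa [19]. The only remaining freedoms are choice noise and the matrix $M$, which describes learning rates and generalization between associations.

### 3.3. The cost of doing without conditioned values

**Theorem 3.** *For every $j=0,\dots,n$ there is an exact mechanism with smooth $F$ and $\pi$ and with $d=(j+1)(N-j)$ that has a rest point in every task. Each of its rest points leaves exactly $j$ dimensions of $w^*$ undetermined.*

Equation (3.1) and the threshold $2N-2$ are therefore the best possible for exact mechanisms. Table 1 summarizes the consequences. With two terminal states, a mechanism that determines nothing about conditioned values needs at least a fraction $1-1/m$ of the planner's variables.

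**Table 1.** What the number of variables implies for an exact mechanism at rest. The fourth row uses $N-j\ge N/2$.

| number of variables | consequence |
|---|---|
| $d<N$ | no task has a rest point |
| $d=N$ | prediction errors alone drive expected learning |
| $d<2N-2$ | all conditioned values and all $N$ prediction errors are present |
| $d\le KN$ | at most $2K-1$ dimensions of each are missing |
| $d=(n+1)(N-n)$ | smallest size at which all $n$ dimensions of $w^*$ can be missing |

## 4. Near-optimal behaviour

Animals do not satisfy equation (2.4) exactly. In this section we show that the need for conditioned values depends neither on perfect precision nor on the softmax rule.

We consider tasks with two terminal states, success and failure. Success has primary value 1 and all other states have value 0, so true values are probabilities of success. The *favourite* behaviour in a state is the most probable one, with ties broken in a fixed order.

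A mechanism is *$\varepsilon$-optimal* if, at every rest point of every task, the true value of each favourite is within $\varepsilon$ of the best true value in its state. For instance, this holds if at rest the animal succeeds from every state with probability within $\varepsilon/m$ of the maximum.

A *close rival* is a non-favourite association whose true value is at least that of the favourite in the same state, minus $\varepsilon$. Close rivals measure how many of the decisions are difficult.

Let $\nu$ give weight $1/(2n)$ to each non-terminal state and $1/4$ to each terminal state. For $\kappa\ge2$, a task is *$\kappa$-regular* if

$$\frac{\nu(S')}{\kappa}\le P(S'|S,B)\le\kappa\,\nu(S'),\qquad \frac1{\kappa n}\le\mu(S)\le\frac{\kappa}{n}.\tag{4.1}$$

**Theorem 4.** *For every $\kappa\ge2$ there is a constant $C$ with the following property. Take an $\varepsilon$-optimal mechanism with $0<\varepsilon\le1$, a memory $x$, and an integer $1\le h\le n\sqrt\varepsilon$. There is a list of at most*

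$$\frac{8N}{h}\left(\frac9\varepsilon\right)^{2d/h}\tag{4.2}$$

*vectors such that, for every $\kappa$-regular task that has $x$ as a rest point and at least $h$ close rivals, some $w$ on the list satisfies*

$$\frac1n\sum_S|w_S-w^*_S|\le C\sqrt\varepsilon .$$

Suppose that there are $K$ variables per association and $h=\theta n$. Given the memory, all $n$ conditioned values can then be specified to this accuracy with

$$\log_2\frac{8m}{\theta}+\frac{2Km}{\theta}\log_2\frac9\varepsilon$$

further bits, a number that does not grow with $n$.

Without the memory, the number of bits needed is proportional to $n$ when $\varepsilon$ is small. To see this, let entry be uniform, let every non-terminal state follow with probability $1/(2n)$, and let success follow with probability $p_S\in[1/8,3/8]$, whatever the behaviour. These tasks are 2-regular, and every non-favourite is a close rival. Their values encode the $n$ free numbers $p_S=w^*_S-\frac1{2n}\sum_{S'}w^*_{S'}$.

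Close rivals are also common without exact ties. If the success probabilities in this example are drawn uniformly and independently for each association, then for fixed $m$ and $\varepsilon$ the expected number of close rivals is at least proportional to $n$.

## 5. Applications to learning phenomena

### 5.1. Outcome revaluation

A standard test of goal-directed behaviour asks whether an animal adjusts its choices, without further training, when the value of an outcome changes. Our argument gives the cost of doing so exactly.

**Proposition 5.** *Let $u^1,\dots,u^k$, with $k\le N-n$, be assignments of primary values. Suppose that their restrictions to the terminal states, together with the constant vector, are linearly independent. If a rest point $x$ determines the differences $v^*_{S\to B}-v^*_{S\to C}$ under every one of these assignments, with later choices following $\pi_x$, then $d\ge kN$.*

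Each independent reward thus costs a full set of $N$ values. Learning one such set per reward, as is done with successor features [20], cannot be improved upon.

### 5.2. Predispositions and missing information

Enquist *et al.* [1] allow genes to make learning rates depend on $S$, $B$ and $S'$. Equation (3.3) shows which of these freedoms are open to the smallest exact mechanisms. Dependence on $S$ and $B$ can be absorbed into $M$. The outcome, however, can influence learning only linearly, through $u_{S'}+w_{S'}$.

They also take the mistakes that pigeons make when different states look alike [21] as evidence for chaining. Such mistakes are less specific than they seem. Suppose that the environment has hidden states, and that every perceived transition and entry has positive frequency. By appendix A.1, the perceived frequencies are those of an ordinary task. Any exact mechanism at rest obeys equation (2.4) for this apparent task, and chaining then has a rest point with the same behaviour.

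## 6. Discussion

We have shown that, among gradual learners without working memory, conditioned reinforcement follows from good performance and economy. The results have three main implications:

- *Uniqueness:* The smallest exact mechanisms are variants of chaining. Selection for accurate behaviour with few variables should therefore lead unrelated lineages to the same error signal.
- *No cheap third way:* An exact mechanism with a bounded number of variables per association holds all but a bounded number of dimensions of the conditioned values. This gives a formal basis to the familiar contrast between stored values and models of the environment [6].
- *Interpretation of neural data:* By theorem 1(b), every exact mechanism at rest carries prediction errors in its changes of memory. Finding such a signal is therefore weak evidence for any one mechanism. The number of independent directions in which experience changes memory is more informative.

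The restriction on working memory is essential. An animal that remembers a whole attempt can estimate value differences directly, as in Monte Carlo methods [22]. It takes the reinforcement collected after a choice, divides it by the probability of that choice, and counts it positively for one behaviour and negatively for a reference behaviour. This needs only $N-n$ variables.

Our results concern rest points. They say nothing about speed or convergence, including for the mechanisms of theorem 3. They do not cover memories that drift forever, or that are held at a boundary while their expected update is non-zero. Nor do they cover a learner that need only succeed in a narrow family of tasks. How the bounds change with a short working memory remains open.

## Appendix A. Model analysis

### A.1. Frequencies of experiences

Fix $x$ and write $\pi=\pi_x$. A plus sign in place of an argument denotes summation over that argument. Let $Q$ be the linear space of real arrays $q(S,B,S')$ such that

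$$q(S,B,+)=\pi(B|S)\,q(S,+,+),$$

and let $Q_0\subset Q$ consist of those with all $q(S,B,+)=0$.

The frequency arrays of tasks, and their positive multiples, form the open subset

$$\mathcal C=\{q\in Q:\ q>0,\ \ q(S,+,+)>q(+,+,S)\text{ for all non-terminal }S\}.\tag{A 1}$$

Indeed, a task has $q=\rho(S)\pi(B|S)P(S'|S,B)$, where the expected numbers of visits $\rho$ are the unique solution of

$$\rho(S')=\mu(S')+\sum_{S,B}\rho(S)\pi(B|S)P(S'|S,B).\tag{A 2}$$

Hence $q\in\mathcal C$. Conversely, given $q\in\mathcal C$, scale it so that the numbers $\mu(S)=q(S,+,+)-q(+,+,S)$ sum to one, and set $P(S'|S,B)=q(S,B,S')/q(S,B,+)$. Then $\rho(S)=q(S,+,+)$ solves equation (A 2), so $q$ is the array of this task. The task and its true values depend continuously on $q$.

Define

$$\Phi(q)=\sum_{S,B,S'} q(S,B,S')F(x;S,B,S'),\qquad L=\{q\in Q:\Phi(q)=0\}.$$

The subspace $L$ has codimension at most $d$ in $Q$. The tasks that have $x$ as a rest point correspond to $U=L\cap\mathcal C$, which is open in $L$.

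### A.2. Proof of theorem 1

*A space of singular matrices.* The numbers

$$a(S,B)=v^*_{S\to B}-w^*_S=\sum_C\pi(C|S)(v^*_{S\to B}-v^*_{S\to C})$$

are the same for all $q\in U$. For any array $q$, define an $N\times(n+1)$ matrix $A(q)$ by

$$[A(q)(z,t)]_{S,B}=\sum_{S'}q(S,B,S')\big(t\,u_{S'}+z_{S'}-z_S-t\,a(S,B)\big),\tag{A 3}$$

where $t\in\mathbb R$ and $z\in\mathbb R^n$ is extended by zero to terminal states. The map $A$ is linear in $q$ and has three further properties.

(i) *$A$ maps $Q_0$ onto the space of all $N\times(n+1)$ matrices.* Fix a terminal state $T$. The array with $+1$ at $(S,B,S')$ and $-1$ at $(S,B,T)$ produces the functional $t(u_{S'}-u_T)+z_{S'}$ in row $(S,B)$, and zero in other rows. A terminal $S'$ with $u_{S'}\ne u_T$ gives a non-zero multiple of $t$, and the non-terminal $S'$ then give every $z_{S'}$.

(ii) *For $q\in\mathcal C$, the first $n$ columns of $A(q)$ are independent.* If $A(q)(z,0)=0$, then $z_S=\sum_{S'}P(S'|S,B)z_{S'}$. Termination has positive probability, so considering a state where $|z_S|$ is largest gives $z=0$.

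(iii) *For $q\in U$, the kernel of $A(q)$ is spanned by $y(q)=(w^*,1)$.* This follows from equation (2.1) and property (ii).

*Counting dimensions.* Let $E$ be the span of the $y(q)$ with $q\in U$, so that $\dim E=j+1$. By property (iii), the space $H_q=A(q)E$ has dimension $j$ for each $q\in U$.

Take $q\in U$ and $\xi\in L$. For small $s\ne0$ we have $q+s\xi\in U$, and therefore

$$A(\xi)\,y(q+s\xi)=-\frac1sA(q)\,y(q+s\xi)\in H_q .$$

Letting $s\to0$ gives

$$A(\xi)\,y(q)\in H_q\qquad\text{for all }\xi\in L,\ q\in U.\tag{A 4}$$

Choose $q_0,\dots,q_j\in U$ whose vectors $y(q_r)$ form a basis of $E$. By equation (A 4), every matrix in $A(L)$ sends each of these $j+1$ independent vectors into a prescribed $j$-dimensional subspace of $\mathbb R^N$. These are $(j+1)(N-j)$ independent linear conditions. By property (i), however, $A(L)$ has codimension at most $d$. Hence $d\ge(j+1)(N-j)$.

Because $N-j\ge N-n\ge2$, we have $(j+1)(N-j)-N=j(N-j-1)\ge0$. This proves part (a).

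*Prediction errors.* Fix $q\in U$ and choose $R$ of full rank with kernel $H_q$. By equation (A 4), the linear map $\xi\mapsto RA(\xi)y(q)$ on $Q$ vanishes on the kernel of $\Phi$. It therefore equals $\Lambda\Phi$ for some $\Lambda$. By equation (A 3),

$$A(\xi)y(q)=\sum_{S,B,S'}\xi(S,B,S')\,(u_{S'}+w^*_{S'}-v^*_{S\to B})\,e_{S,B}.$$

Define $\zeta(S,B,S')$ as the remainder in equation (3.2). Then $\sum\xi\,\zeta=0$ for all $\xi\in Q$. Taking $\xi\in Q_0$ shows that $\zeta$ does not depend on $S'$. Taking $\xi$ supported on one state $S$ then shows that $\sum_B\pi(B|S)\zeta(S,B)=0$. This proves part (b).

If $j\ge1$, then

$$(j+1)(N-j)-(2N-2)=(j-1)(N-j-2)\ge0.$$

Thus $d<2N-2$ forces $j=0$. In that case $w^*$ and $v^*=w^*+a$ are constant on $U$, and $H_q=\{0\}$. This proves part (c).

The proof applies to any non-empty open subset of $U$ on which the value differences are constant. For a continuously differentiable mechanism, the tasks in which $x$ is linearly stable form an open subset of $U$. This justifies the first variation in §3.1.

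### A.3. Proof of corollary 2

As $N<2N-2$, theorem 1(c) applies. By property (i), $\Lambda\Phi$ maps $Q_0$ onto $\mathbb R^N$. The square matrix $\Lambda$ is therefore invertible, and $M=\Lambda^{-1}$ gives equation (3.3).

For the second statement, let $x'$ be near $x$, and let $q_{x'}$ be the array of the given task under $\pi_{x'}$. The restriction of $\Phi_{x'}$ to $Q_0$ is onto, and has a right inverse $\Psi_{x'}$ that is continuously differentiable in $x'$. The array

$$q_{x'}-\Psi_{x'}\Phi_{x'}(q_{x'})$$

is close to $q_x$, so by equation (A 1) it describes a task with rest point $x'$. Hence $v(x')$ is defined and continuously differentiable near $x$, and equation (3.3) holds there. The matrix $M(x')$ is continuous, because $\Lambda(x')$ is the composition of $\Psi_{x'}$ with $\xi\mapsto A(\xi)(w(x'),1)$.

In the given task, the expected change at $x'$ is proportional to $M(x')D(x')\Gamma(v(x'))$. Here $D$ is diagonal with entries $q_{x'}(S,B,+)$, and

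$$\Gamma(v)_{S,B}=\sum_{S'}P(S'|S,B)\big(u_{S'}+w_{S'}(v)\big)-v_{S\to B},$$

with $w(v)$ the softmax average of $v$. Since $\Gamma(v(x))=0$, the Jacobian at $x$ is $MD\,\Gamma'\,\partial v/\partial x$. It is non-singular, hence so is $\partial v/\partial x$. The inverse function theorem completes the proof.

### A.4. Proof of theorem 3

Choose a set $Z$ of $j$ non-terminal states, and number the behaviours from 1. The memory consists of:

- numbers $b(S,B)$ for $B\ne1$, with the convention $b(S,1)=0$;
- numbers $z_S$ for $S\notin Z$, with the convention $z_S=0$ on $Z$;
- an $(N-j)\times j$ matrix $W$.

The total is $(N-n)+(n-j)+(N-j)j=(j+1)(N-j)$ variables. Let $\pi$ be the softmax of $\beta b$. Put $a(S,B)=b(S,B)-\sum_C\pi(C|S)b(S,C)$, and define $A$ by equation (A 3). Properties (i) and (ii) hold for any $a$.

Let $\Sigma:\mathbb R^N\to\mathbb R^j$ add up the coordinates belonging to each state of $Z$. Let $\Pi:\mathbb R^N\to\mathbb R^{N-j}$ delete the coordinates $(S,1)$ with $S\in Z$. The pair $(\Sigma,\Pi)$ is a bijection, so $H=\ker(\Pi-W\Sigma)$ has dimension $j$.

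Let $Y$ be the matrix whose columns are $(z,1)$ and the unit vectors $(e_S,0)$ for $S\in Z$, and let $E$ be their span. Define

$$F(x;S,B,S')=(\Pi-W\Sigma)\,A(\mathbf 1_{S,B,S'})\,Y,$$

where $\mathbf 1_{S,B,S'}$ is the indicator array of the experience. This matrix has $d$ entries, which we assign to the variables in any fixed order. The memory is at rest exactly when $A(q)E\subset H$.

*Exactness.* At rest, $A(q)$ has a non-zero kernel vector in $E$, since $\dim E>\dim H$. By property (ii) it can be written $(w,1)$. Thus

$$\sum_{S'}P(S'|S,B)(u_{S'}+w_{S'})=w_S+a(S,B).$$

Averaging over $\pi$ gives $w=w^*$. Hence $a=v^*-w^*$, and equation (2.4) holds.

*Existence.* In any task, Brouwer's theorem provides $\pi$ satisfying equations (2.1) and (2.4). Set $b(S,B)=v^*_{S\to B}-v^*_{S\to1}$, and $z_S=w_S^*$ outside $Z$. Then $(w^*,1)\in E$ lies in the kernel of $A(q)$, so $A(q)E$ is spanned by the $j$ columns that belong to $Z$. The map $\Sigma$ is injective on this span, by the argument of property (ii) averaged over behaviours. The span therefore equals $\ker(\Pi-W\Sigma)$ for some $W$.

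*Undetermined values.* At a rest point, take any $y'=(w',1)\in E$ close to $(w^*,1)$. The matrix $(z,t)\mapsto -tA(q)y'$ is small and has range in $H$. By property (i) it equals $A(\xi)$ for a small $\xi\in Q_0$. Then $q+\xi$ describes a task with the same rest point. Moreover $A(q+\xi)y'=0$, so its conditioned values are $w'$. All vectors $(w^*,1)$ compatible with the memory lie in $E$, so exactly $j$ dimensions are undetermined.

### A.5. Proof of theorem 4

Constants $C,C_1$ depend only on $\kappa$, and $C$ may change from line to line. We write $i$ for an association, $S_i$ for its state and $\pi_i$ for its choice probability. For functions of $(i,S')$, put

$$\langle f,g\rangle=\sum_i\sum_{S'}\nu(S')f(i,S')g(i,S'),\qquad \|f\|=\sum_i\sum_{S'}\nu(S')|f(i,S')|.$$

For functions of $S'$ alone, the sum over $i$ is omitted. A bar denotes subtraction of the $\nu$-mean over $S'$. Let $V$ be the span of the $d$ components of $\pi_i\bar F(x;i,S')$. This space depends on $x$ but not on the task.

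Call a task *eligible* if it is $\kappa$-regular, has $x$ as a rest point and has at least $h$ close rivals. For such a task put $y=u+w^*$, which takes values in $[0,1]$.

*Changes of task that leave the memory at rest.* In an eligible task each step ends the attempt with probability at least $1/(2\kappa)$. Thus $\sum_S\rho(S)\le2\kappa$, and equation (A 2) gives

$$1/\kappa\le n\rho(S)\le2\kappa^2.\tag{A 5}$$

Take any $\psi$ orthogonal to $V$ with $|\psi|\le1$ everywhere. For $|t|\le t_0=1/(4\kappa^2)$, set

$$q_t(i,S')=q(i,S')+\frac tn\,\pi_i\,\nu(S')\bar\psi(i,S').$$

The corresponding transition probabilities are

$$P_t(S'|i)=P(S'|i)+\frac{t\,\nu(S')\bar\psi(i,S')}{n\rho(S_i)}\ \ge\ \frac{\nu(S')}{2\kappa}.$$

The sums $q(i,+)$ are unchanged, and each non-terminal inflow $q(+,+,S)$ changes by at most $|t|/n<\mu(S)$. Hence $q_t\in\mathcal C$. Orthogonality gives $\Phi(q_t)=0$, so $x$ remains a rest point.

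*What a close rival requires.* Let $i$ be a close rival, and $i^\circ$ the favourite in its state. Let $g(t)=v^*_i-v^*_{i^\circ}$ in the task $q_t$. Then $g(0)\ge-\varepsilon$, while $\varepsilon$-optimality gives $g(t)\le\varepsilon$.

We have $v^*=(\mathrm{Id}-G_t)^{-1}r_t$, where $G_t(i,k)=P_t(S_k|i)\pi_k$ and $r_t(i)=P_t(\text{success}|i)$. The row sums of $G_t$ are at most $1-1/(4\kappa)$. Both $G_t$ and $r_t$ are affine in $t$, with derivatives bounded by $2\kappa$ in the maximum row-sum norm. Thus $|g''|\le C$, and Taylor's formula at $t=\pm t_0\sqrt\varepsilon$ yields

$$|g'(0)|\le C\sqrt\varepsilon .\tag{A 6}$$

Differentiating $v^*$ gives $g'(0)=\langle\psi,f\rangle$, where

$$f(k,S')=\frac{\ell(k)\,\bar y(S')}{n\rho(S_k)},\qquad \ell=(e_i-e_{i^\circ})^{\mathsf T}(\mathrm{Id}-G_0)^{-1}.$$

By the duality between the sum norm and the maximum norm, the distance from $f$ to $V$ is the maximum of $\langle\psi,f\rangle$ over all the $\psi$ considered above. By equations (A 5) and (A 6), $n\rho(S_i)f$ is therefore within $C\sqrt\varepsilon$ of $V$.

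The entries of $G_0$ are at most $\kappa/(2n)$, and the row sums of $(\mathrm{Id}-G_0)^{-1}$ are at most $2\kappa$. Since $(\mathrm{Id}-G_0)^{-1}=\mathrm{Id}+(\mathrm{Id}-G_0)^{-1}G_0$, each entry of $\ell$ is within $\kappa^2/n$ of that of $e_i-e_{i^\circ}$. For non-favourite $k$, it follows that

$$\big|n\rho(S_i)f(k,S')-\mathbf 1_{k=i}\,\bar y(S')\big|\le C/n .$$

Let $I$ be any set of at most $n\sqrt\varepsilon$ non-favourite associations that includes $i$, and let $V_I$ be the restriction of $V$ to $I$. With the norm summed over $I$ only, we have shown that

$$\operatorname{dist}\big(\mathbf 1_{k=i}\,\bar y(S'),\,V_I\big)\le C_1\sqrt\varepsilon ,\tag{A 7}$$

where we may take $C_1\ge1$.

*Counting value vectors.* Put $\eta=8C_1\sqrt\varepsilon$. Choose a maximal family of eligible tasks whose vectors $\bar y$ are pairwise at least $\eta$ apart. The family is finite because these vectors are bounded. Let $J$ be its size; we may assume $J\ge1$.

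Let $\mathcal J_i$ be the set of members for which $i$ is a close rival. We have $\sum_i|\mathcal J_i|\ge Jh$ and $|\mathcal J_i|\le J$. Hence at least $h/2$ associations satisfy $|\mathcal J_i|\ge Jh/(2N)$. Let $I$ consist of $s=\lceil h/2\rceil$ of them, and reduce each of their sets to $J'=\lceil Jh/(2N)\rceil$ members.

A *word* selects one member of $\mathcal J_i$ for each $i\in I$. There are $J'^{\,s}$ words, and at most $2^sJ'^{\,s/2}$ of them differ from a given word in fewer than $s/2$ places. Greedy selection [23] therefore gives at least $(J'/4)^{s/2}$ words that differ pairwise in at least $s/2$ places.

To each of these words attach the function whose row $i$ is the vector $\bar y$ of the task selected for $i$. These functions have norm at most $s$ and are pairwise at least $s\eta/2$ apart. Summing equation (A 7) over $i\in I$ shows that each is within $s\eta/8$ of a point of $V_I$.

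These points of $V_I$ are pairwise at least $s\eta/4$ apart. The open balls of radius $s\eta/8$ around them are disjoint and lie in a ball of radius $s(1+\eta/4)$. Comparing volumes in $V_I$, whose dimension is at most $d$, gives

$$(J'/4)^{s/2}\le(2+8/\eta)^d\le(9/\varepsilon)^{d/2}.$$

Therefore

$$J\le\frac{2NJ'}{h}\le\frac{8N}{h}\left(\frac9\varepsilon\right)^{2d/h}.$$

*The list.* Take as the list the conditioned values of the $J$ tasks. By maximality, every eligible task has $\|\bar y-\bar y'\|<\eta$ for some member with vector $y'$. The vectors $y$ and $y'$ agree on the terminal states, which have total weight $1/2$, so their $\nu$-means differ by at most $2\eta$. Thus $\|y-y'\|\le3\eta$, and the mean absolute difference over the non-terminal states is at most $6\eta=48C_1\sqrt\varepsilon$. This completes the proof.

### A.6. Proof of proposition 5

In equation (A 3), take $t\in\mathbb R^k$. Replace $tu$ by $\sum_rt_ru^r$ and $ta$ by $\sum_rt_ra^r$, where $a^r$ is defined from $u^r$ as before. Property (i) holds because the differences between the terminal states' vectors of primary values span $\mathbb R^k$. Property (ii) is unchanged.

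For $q\in U$, the kernel of $A(q)$ now has dimension $k$. It is spanned by the vectors $(w^{*r},e_r)$, each continuous in $q$. The span $E$ of all these vectors has dimension $k+j$ for some $0\le j\le n$, and $A(q)E$ has dimension $j$. Equation (A 4) holds for each of the vectors, and the same count gives

$$d\ge(k+j)(N-j)=kN+j(N-j-k)\ge kN .$$
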